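\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{The Cost of the Horizon in Nested Simulations:\\ Proxy Functions and Multi-Period Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost-of-capital value of an insurance liability is defined by a backward recursion with one Value-at-Risk per year. Over $T$ years, nested simulation has a cost exponential in $T$, so the value is usually replaced by a proxy function. We determine, up to logarithmic factors in the exponent, how many simulations are needed to remove the error of a proxy. Suppose that the one-year losses have $s$-H\"older densities near their quantiles and that the proxy has uniform error $\eta$. On an arbitrary state space, the minimax cost exceeds the Monte Carlo cost $\varepsilon^{-2}$ by a factor whose logarithm is essentially $(T\eta^{\sigma})^{1/(1+\sigma)}$, where $\sigma=\min(s,(1+2s)/3)$. For Lipschitz densities and a bounded proxy error, the horizon thus costs $\exp(T^{1/2+o(1)})$, and no algorithm does better. The estimator follows a path of Newton steps whose region of quadratic convergence does not shrink with $T$, and ends with Multi-level Monte Carlo corrections.
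\end{abstract}

\section{Introduction}

Let $T\geq2$ be an integer and let $E_0,\dots,E_T$ be disjoint measurable spaces with union $E$. A point of $E_t$ describes an insurance portfolio and its environment in year $t$. It may have any dimension and may contain the whole past. From a state $x\in E_t$ with $t<T$, a simulator draws a \emph{transition} $(Z,X')\in[-1,1]\times E_{t+1}$, made of the cash flow of the year and the next state. Its law is denoted by $\PP_x$. The contract ends with a payment $g:E_T\to[-T,T]$. Interest rates are zero, and we fix a confidence level $\alpha\in(0,1)$ and a weight $\lambda\in(0,1)$.

\begin{definition}
The \emph{value} $V$ equals $g$ on $E_T$. At the other states it is given by
\begin{equation}\label{eq:rec}
V(x)=(1-\lambda)\,\E_x[Y]+\lambda\, q(x),\qquad Y=Z+V(X'),\qquad q(x)=\inf\{y:\PP_x(Y\leq y)\geq\alpha\}.
\end{equation}
\end{definition}

Each year the shareholders provide the Solvency Capital Requirement (SCR) $q(x)-V(x)$, and they receive $q(x)-Y$ one year later. Equation \eqref{eq:rec} sets their expected return to $\lambda/(1-\lambda)$. This is the time-consistent cost-of-capital valuation \cite{Pelsser}; versions with limited liability are studied in \cite{Mohr,ELL}. Every quantile depends on all later ones, so \eqref{eq:rec} is a nested simulation problem of depth $T$.

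For a single quantile of a conditional expectation, much is known. Gordy-Juneja \cite{GJ} reach a root mean squared error (RMSE) $\varepsilon$ at cost $O(\varepsilon^{-3})$. Giles and Haji-Ali \cite{GH} combine Multi-level Monte Carlo (MLMC, \cite{Giles}) with the adaptive sampling of Broadie et al.\ \cite{BDM}, and estimate a loss probability at cost $O(\varepsilon^{-2}\ln^2\varepsilon)$. Our starting point is the work of Boumezoued, Cherchali, Lemaire, Pag\`es and Truc \cite{BCLPT}. They tune the Richardson-Romberg weighted estimator (ML2R, \cite{LP}) for the SCR of a life insurance contract, as an alternative to proxy methods, whose specification error is hard to control. They define the SCR at every date and compute it at date $0$. Future capital requirements under the standard formula are treated by Alfonsi et al.\ \cite{ACI}.

For deep nestings, the plain estimator has an exponent in $\varepsilon$ that grows linearly with the depth \cite{Rainforth,SHK}. Syed-Wang \cite{SW} and \c{S}en et al.\ \cite{SHK} remove this growth for smooth or Lipschitz functions of conditional expectations. The latter obtain $O(\varepsilon^{-2})$ and $O(\varepsilon^{-2}|\ln\varepsilon|^{2T-2})$ in these two cases. For discounted Bellman equations, Grill et al.\ \cite{Grill} and Beck et al.\ \cite{Beck} obtain costs polynomial in $1/\varepsilon$. These results concern the dependence on $\varepsilon$ for a given depth or discount factor, and they do not cover quantiles. In life insurance, however, $T$ spans decades. Nested simulation of such recursions is dismissed because its cost is exponential in $T$, and regression proxies are used instead (see Engsner \cite{Engsner}). This leaves two questions. Is the exponential cost intrinsic? If a proxy is already available, what does it cost to remove its error by simulation?

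This paper answers both questions. For Lipschitz densities and a proxy of uniform error $\eta$, the horizon multiplies the cost by $\exp(\sqrt{T\eta})$, up to logarithmic factors in the exponent. The cost is therefore exponential when no proxy is available, since $\eta$ is then of order $T$. It is subexponential as soon as $\eta\leq T^{a}$ with $a<1$, and quasi-polynomial when $\eta\leq1/T$. We obtain the exponent for every degree of smoothness of the densities. To the best of our knowledge, neither a subexponential algorithm nor a lower bound in $T$ was known for \eqref{eq:rec} on general state spaces.

The method nests Newton steps in place of years. We smooth the quantile at a bandwidth $h$, which gives a total bias $Th^2$ for Lipschitz densities, and we take $h\approx\sqrt{\eta/T}$. The main step is to show that Newton's method can move the solution by a distance of order $h$ at each iteration, \emph{whatever the horizon}. About $\eta/h$ iterations then halve the error, and each one multiplies the cost by a power of $T$.

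Several ingredients come from elsewhere. Path following with a Newton decrement is the scheme of interior-point methods \cite{NN}, and the property of the logistic function that we use was exploited by Bach \cite{Bach}. Our variance estimate is a discrete relative of the BMO estimates for quadratic backward equations \cite{Tevzadze}. Linearizing around a coarse estimate and following a single successor is the idea of \cite{Grill}. For counting problems, where the recursion is linear, Sinclair-Jerrum \cite{SJ} showed that a crude approximation can be refined in polynomial time.

\section{Complexity of the multi-period problem}

In this section we specify the class of models and the cost, and state the two main theorems. We write $\|\cdot\|$ for the supremum norm. A \emph{candidate} is a bounded measurable function on $E$ that equals $g$ on $E_T$. A \emph{direction} is a bounded measurable function that vanishes on $E_T$.

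\subsection{Assumptions and computational cost}

\begin{assumption}[Regularity at the quantile]\label{ass}
Let $s>0$, $M\geq1$ and $d=\lceil s\rceil$. For each $x\notin E_T$, let $F_x$ be the c.d.f.\ of $Y$ under $\PP_x$. There is a polynomial $p_x(y)=\sum_{j=1}^dp_{x,j}y^j$, with $|p_{x,j}|\leq M$ and $p_{x,1}\geq1/M$, such that
\[
\forall y\in\mathbb{R},\qquad |F_x(q(x)+y)-\alpha-p_x(y)|\leq M|y|^{1+s}.
\]
\end{assumption}

This holds if $Y$ has a positive $s$-H\"older density near its quantile, with bounds uniform in $x$. No regularity with respect to $x$ is required. Throughout, the constants $c,C>0$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $(\alpha,\lambda,s,M)$. With $\bar s=\min(s,1)$, the assumption gives
\begin{equation}\label{eq:first}
F_x(q(x)+y)=\alpha+p_{x,1}y+O(|y|^{1+\bar s}),\qquad \PP_x(|Y-q(x)|\leq |y|)\leq C|y|.
\end{equation}

\begin{definition}
A \emph{proxy of accuracy $\eta$} is a candidate $A$ with $\|A-V\|\leq\eta$. An algorithm receives a state $x_0\in E_0$ and may call the simulator, adaptively, at $x_0$ and at any state already returned. It may evaluate $A$ at these states for free. We denote by $\mathcal{C}(\varepsilon,T,\eta)$ the infimum of the worst-case expected number of calls, over the algorithms that estimate $V(x_0)$ with RMSE at most $\varepsilon$ for every model satisfying Assumption \ref{ass} and every proxy of accuracy $\eta$.
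\end{definition}

Since $\|V\|\leq2T$, the candidate that vanishes off $E_T$ is always a proxy of accuracy $2T$. We therefore take $0<\eta\leq2T$, and set
\[
\sigma=\min\Big(s,\frac{1+2s}{3}\Big),\qquad \Gamma=(T\eta^{\sigma})^{\frac1{1+\sigma}}.
\]

\subsection{Upper and lower bounds}

\begin{theorem}\label{thm:up}
For all $T\geq2$, $\eta\in(0,2T]$ and $\varepsilon\in(0,1/16]$,
\[
\mathcal{C}(\varepsilon,T,\eta)\leq\varepsilon^{-2}\exp\Big(C\big[\,\Gamma\ln^2T+\ln^3T+(\ln\ln(1/\varepsilon))^2\,\big]\Big).
\]
The same bound holds for the estimation of $q(x_0)$ and of the SCR.
\end{theorem}

\begin{theorem}\label{thm:low}
There is $M_0=M_0(\alpha,s)$ such that, if $M\geq M_0$, $\Gamma\geq C$ and $\varepsilon\leq c\min(\eta,1)$, then
\[
\mathcal{C}(\varepsilon,T,\eta)\geq c\,\min(\eta,1)^2\,\varepsilon^{-2}\exp(c\,\Gamma).
\]
\end{theorem}

The two bounds identify the exponent of the horizon.

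\begin{corollary}
Let $M\geq M_0$, $-1/\sigma<a\leq1$ and $b>\max(0,-a)$. Then, as $T\to\infty$,
\[
\mathcal{C}(T^{-b},T,T^{a})=\exp\Big(T^{\frac{1+a\sigma}{1+\sigma}+o(1)}\Big).
\]
\end{corollary}

For a bounded proxy error, the exponent is $1/(1+s)$ when $s\leq1$ and $3/(4+2s)$ when $s\geq1$. The change at $s=1$ has a simple cause. Exploiting more than one derivative requires signed weights, as in ML2R, whereas stability over many years relies on a monotone scheme. The negative weights must then be absorbed by the term $(1-\lambda)\E_x[Y]$, which limits their size.

\begin{remark}
When $s\leq1$, the proofs also cover $\lambda=1$, the iterated Value-at-Risk. The construction behind Theorem \ref{thm:low} also works with $s=\sigma=0$. If the densities are only bounded above and below near the quantiles, the lower bound thus holds with $\Gamma=T$, however accurate the proxy is.
\end{remark}

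\begin{remark}
The proxy error is measured uniformly over the states, and a bound on it must be known. A factor $\ln^2T$ separates the leading terms of the two exponents. The constants are large, and no claim is made about performance at practical budgets.
\end{remark}

\section{Newton's method with horizon-free guarantees}

This section is deterministic. We smooth the recursion, prove quadratic convergence in a suitable norm, and deduce that $O((1+\Gamma)\ln T)$ inexact Newton steps halve the error of a proxy.

\subsection{A monotone smoothing of the recursion}

For a candidate $W$ we write $Y_W=Z+W(X')$. Given a direction $\delta$, a dot denotes the derivative at $t=0$ along $W+t\delta$.

\begin{proposition}\label{prop:smooth}
There are constants $h_0,C_0$ such that the following holds for $0<h\leq h_0$. There is an operator $\B_h$ on candidates and, for each candidate $W$ and each $x\notin E_T$, a positive function $\omega_W$ of the transition with $\E_x[\omega_W]=1$. With
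\[
P_Wf(x)=\E_x[\omega_Wf(X')],\qquad \Var_Wf=P_W(f^2)-(P_Wf)^2,
\]
both set to $0$ on $E_T$, they satisfy, for every direction $\delta$,
\begin{enumerate}
\item[(i)] $\|\B_hV-V\|\leq C_0h^{1+\sigma}$,
\item[(ii)] $\frac{d}{dt}\B_h(W+t\delta)=P_{W+t\delta}\,\delta$,
\item[(iii)] $|\dot\omega_W|\leq\omega_W\|\delta\|/h$ and $\E_x[\dot\omega_W^2/\omega_W]\leq\Var_W\delta(x)/h^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to prove (iii) with $h/C$ in place of $h$, and then to rename $h$. Let $\Lambda(y)=1/(1+e^{-y})$, $\kappa=h^{1+s}/T$ and
\[
\varphi(y)=\Lambda(y/h)-\alpha+\kappa y.
\]
Then $\varphi'\geq\kappa$ and $|\varphi''|\leq\varphi'/h$. Let $u=u_W(x)$ be the root of $\E_x[\varphi(u-Y_W)]=0$. Put $\omega^*=\varphi'(u-Y_W)/\E_x[\varphi'(u-Y_W)]$ and $\E^*[\,\cdot\,]=\E_x[\omega^*\,\cdot\,]$. Implicit differentiation gives $\dot u=\E^*[\delta(X')]$. With $\bar\delta=\delta(X')-\dot u$, the logarithmic derivative of $\varphi'(u-Y_W)$ is at most $|\bar\delta|/h$ in absolute value. That of $\omega^*$ is the same variable centered under $\E^*$. Hence
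\begin{equation}\label{eq:star}
|\dot\omega^*|\leq4\omega^*\|\delta\|/h,\qquad \E_x[(\dot\omega^*)^2/\omega^*]\leq\E^*[\bar\delta^2]/h^2.
\end{equation}
Let $\xi$ have c.d.f.\ $\Lambda$. By \eqref{eq:first} and the symmetry of $\xi$, for $|y|\leq1$,
\[
\E_x[\varphi(q(x)+y-Y)]=\E[F_x(q(x)+y+h\xi)]-\alpha+O(\kappa T)=p_{x,1}y+O(|y|^{1+\bar s}+h^{1+\bar s}).
\]
For small $h$, this changes sign between the points $y=\pm Ch^{1+\bar s}$. Therefore
\begin{equation}\label{eq:uq}
|u_V(x)-q(x)|\leq Ch^{1+\bar s}.
\end{equation}
If $s\leq1$, set $\B_hW(x)=(1-\lambda)\E_x[Y_W]+\lambda u$ and $\omega_W=1-\lambda+\lambda\omega^*$. Then (ii) is clear and (i) follows from \eqref{eq:uq}. Since $\omega_W\geq\lambda\omega^*$, we have $\lambda\E^*[\bar\delta^2]\leq\Var_W\delta(x)$, and (iii) follows from \eqref{eq:star}. If $s>1$, a bias correction is added to $u$; see Appendix \ref{app}.
\end{proof}

By (ii), $\B_h$ is $1$-Lipschitz for the supremum norm. By (iii),
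\begin{equation}\label{eq:harnack}
\omega_{W+\delta}\leq e^{\|\delta\|/h}\,\omega_W.
\end{equation}
The next lemma bounds the nonlinearity by a conditional variance. This is what will allow us to sum it over the years.

\begin{lemma}\label{lem:var}
If $\delta$ and $f$ are directions and $\|\delta\|\leq h/2$, then
\[
|P_{W+\delta}f-P_Wf|\leq\frac2h\sqrt{\Var_Wf\;\Var_W\delta},\qquad
|\B_h(W+\delta)-\B_hW-P_W\delta|\leq\frac1h\Var_W\delta.
\]
\end{lemma}

\begin{proof}
A variance is the least second moment about a constant. So \eqref{eq:harnack} gives $\Var_{W+t\delta}\leq2\Var_W$ for $t\in[0,1]$. Since $\E_x[\dot\omega_W]=0$, the Cauchy-Schwarz inequality and (iii), applied at $W+t\delta$, give
\[
\Big|\frac d{dt}P_{W+t\delta}f\Big|\leq\frac1h\sqrt{\Var_{W+t\delta}f\;\Var_{W+t\delta}\delta}\leq\frac2h\sqrt{\Var_Wf\;\Var_W\delta}.
\]
Integrate once for the first claim. For the second, take $f=\delta$, integrate twice and use (ii).
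\end{proof}

\subsection{Quadratic convergence}

Fix a proxy $A$. We connect it to the smoothed value through the equations $W=\beta A+(1-\beta)\B_hW$, for $\beta\in(0,1]$. By backward induction, each has a unique candidate solution $V_\beta$, and $V_1=A$.

\begin{definition}
Let $\gamma=1-\beta$. The residual and the Green operator of a candidate $W$ are
\[
R_\beta W=\beta A+\gamma\B_hW-W,\qquad G_{\beta,W}=\sum_{n=0}^{T-1}\gamma^nP_W^n.
\]
Its \emph{Newton step} and its \emph{decrement} are
\[
\mathcal{N}_\beta W=W+G_{\beta,W}R_\beta W,\qquad \nu_\beta(W)=\big\|G_{\beta,W}|R_\beta W|\big\|.
\]
\end{definition}

On directions, $G_{\beta,W}$ is the inverse of $I-\gamma P_W$. It is a positive operator of norm at most $\min(T,1/\beta)$.

\begin{proposition}\label{prop:newton}
If $\nu=\nu_\beta(W)\leq h/16$, then $\nu_\beta(\mathcal{N}_\beta W)\leq8\nu^2/h$ and $\|W-V_\beta\|\leq2\nu$.
\end{proposition}

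\begin{proof}
Let $f_1,f_2$ be the images under $G_{\beta,W}$ of the positive and negative parts of $R_\beta W$. Then $f_i\geq\gamma P_Wf_i\geq0$ and $f_1+f_2\leq\nu$. The Newton step is $W'=W+\delta$ with $\delta=f_1-f_2$. Put $v=\Var_Wf_1+\Var_Wf_2$, so that $\Var_W\delta\leq2v$. Since $\delta-\gamma P_W\delta=R_\beta W$, Lemma \ref{lem:var} gives
\begin{equation}\label{eq:res}
|R_\beta W'|=\gamma\,|\B_hW'-\B_hW-P_W\delta|\leq2\gamma v/h.
\end{equation}

We must now sum $v$ along the \emph{new} kernel $P_{W'}$. On $[0,\nu]$, the function $\psi(z)=2\nu z-z^2$ is increasing, concave and $2\nu$-Lipschitz, and $\psi(0)=0$. Hence
\[
\psi(f_i)\geq\psi(\gamma P_Wf_i)\geq\gamma\psi(P_Wf_i)=\gamma P_W\psi(f_i)+\gamma\Var_Wf_i.
\]
Thus $H=\psi(f_1)+\psi(f_2)$ satisfies $0\leq H\leq2\nu^2$ and $H\geq\gamma P_WH+\gamma v$. By Lemma \ref{lem:var},
\[
|P_{W'}H-P_WH|\leq\frac{4\nu}{h}\Big(\sqrt{\Var_Wf_1}+\sqrt{\Var_Wf_2}\Big)\sqrt{2v}\leq\frac{8\nu}{h}\,v\leq\frac v2.
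\]
It follows that $(I-\gamma P_{W'})H\geq\gamma v/2$. Applying $G_{\beta,W'}$ yields $G_{\beta,W'}(\gamma v)\leq2H\leq4\nu^2$. With \eqref{eq:res}, this proves the first claim.

Further Newton steps at least halve the decrement. The decrement bounds both the step and the residual. So the iterates converge uniformly to a candidate with zero residual, at distance at most $2\nu$ from $W$. This candidate is $V_\beta$.
\end{proof}

\subsection{Following the path from the proxy}

Let $A$ have accuracy $\eta$. Set $h=c_0(\eta/T)^{1/(1+\sigma)}$, where the constant $c_0$ is so small that $h\leq h_0$ and $C_0Th^{1+\sigma}\leq\eta/8$. Note that $\eta/h=\Gamma/c_0$. Define
\begin{equation}\label{eq:par}
a=\min\Big(\frac h{144},\frac\eta8\Big),\qquad \zeta=\frac a{8T},\qquad \beta_n=\Big(1-\frac a{8\eta}\Big)^n.
\end{equation}
Let $N$ be the first index with $\beta_N\leq1/(8T)$. Then $N\leq C(1+\Gamma)\ln T$.

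\begin{proposition}\label{prop:path}
Let $W_0=A,W_1,\dots,W_n$ be candidates with $\|W_{i+1}-\mathcal{N}_{\beta_{i+1}}W_i\|\leq\zeta$ for all $i<n$. Then $\|W_n-V\|\leq2\eta$. If $n=N$, then $\|W_N-V\|\leq\eta/2$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:smooth}, the numbers $e_t=\sup_{E_t}|V_\beta-V|$ satisfy $e_t\leq\beta\eta+\gamma e_{t+1}+C_0h^{1+\sigma}$ and $e_T=0$. Hence
\[
\|V_\beta-V\|\leq\min(1,\beta T)\,\eta+\eta/8.
\]
In view of Proposition \ref{prop:newton} and $2a\leq\eta/4$, both claims follow once we know that $\nu_{\beta_i}(W_i)\leq a$ for all $i$.

This holds for $i=0$, where the residual vanishes. Assume it for $i$, and write $W=W_i$, $\beta=\beta_i$, $\beta'=\beta_{i+1}$ and $r=(\beta-\beta')/\beta'\leq a/(4\eta)$. We have $\|W-V\|\leq2\eta$, so $\|\B_hW-A\|\leq4\eta$ and $|R_{\beta'}W-R_\beta W|\leq4\eta(\beta-\beta')$. The resolvent identity $G_{\beta',W}=G_{\beta,W}+(\beta-\beta')G_{\beta',W}P_WG_{\beta,W}$ then gives
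\[
\nu_{\beta'}(W)\leq(1+r)a+4\eta r\leq3a.
\]
By Proposition \ref{prop:newton}, the decrement of $\mathcal{N}_{\beta'}W$ is at most $72a^2/h\leq a/2$. A perturbation of size $\zeta$ changes the residual by at most $2\zeta$. By \eqref{eq:harnack}, it multiplies the Green operator by at most $e^{T\zeta/h}$. Therefore $\nu_{\beta'}(W_{i+1})\leq e^{T\zeta/h}(a/2+2T\zeta)\leq a$.
\end{proof}

\section{From Newton steps to nested estimators}

This section proves Theorem \ref{thm:up}. The iterates cannot be stored, since the state space is arbitrary. Each one is represented by a random procedure that calls the previous one.

\begin{definition}
A \emph{sampler} of a candidate $W$ is a random procedure which, at any state $x$, returns a variable of mean $W(x)$ and variance at most $1$. On $E_T$ it returns $g$. Its \emph{cost} is one plus the supremum over $x$ of its expected number of simulator calls.
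\end{definition}

Every call uses fresh randomness. The proxy is a sampler of cost $1$. We always \emph{define} the next iterate as the mean of the procedure just built. Averaging then evaluates that iterate to any accuracy, so the tolerances do not have to shrink from one level of nesting to the next.

\subsection{Sampling one Newton step}

\begin{lemma}\label{lem:step}
Fix a constant $C_*$, let $T^{-C_*}\leq\eta\leq2T$, and take $h,\zeta$ as in \eqref{eq:par}. Suppose that $A$ and $W$ have norm at most $6T$ and have samplers of cost at most $\mathsf{c}$. For each $\beta\in(0,1]$, there is a sampler of cost at most $T^C\mathsf{c}$ whose mean $W'$ satisfies $\|W'-\mathcal{N}_\beta W\|\leq\zeta$.
\end{lemma}

\begin{proof}
The numbers $1/h$, $1/\kappa$ and $1/\zeta$ are at most $T^C$. In both cases of Proposition \ref{prop:smooth}, $\B_hW(x)$ is a function of $u$ and of a bounded number of expectations $\E_x[b(u,Y_W)]$. The weight $\omega_W$ is a function of the same quantities and of $Y_W$. We have $|u|,|Y_W|\leq CT$, and the denominator of $\omega^*$ is at least $\kappa$. On this range, all these functions, including the $b$'s, are bounded by $T^C$ and are $T^C$-Lipschitz. Moreover, the weight is at least $T^{-C}$, whatever the law of $Y_W$.

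Let $\tilde W$ and $\tilde A$ denote averages of $m$ calls to the samplers, clipped to $[-6T,6T]$. Their $L^2$ errors are at most $m^{-1/2}$. At a state $x$, draw $m$ transitions, put $\tilde Y_i=Z_i+\tilde W(X_i')$, and replace the law of $Y_W$ by the empirical law of the $\tilde Y_i$. The resulting root $\tilde u$ satisfies
\[
\kappa|\tilde u-u|\leq\Big|\frac1m\sum_{i=1}^m\varphi(u-\tilde Y_i)\Big|.
\]
Since $\E_x[\varphi(u-Y_W)]=0$, its $L^1$ error is at most $T^Cm^{-1/2}$. By the Lipschitz bounds, the same holds for all the expectations above. We obtain an estimate $\tilde R(x)$ of $R_\beta W(x)$ which is bounded by $T^C$ and has $L^1$ error at most $T^Cm^{-1/2}$. We also obtain an estimated weight function with values in $[T^{-C},T^C]$.

Use this weight, evaluated at $Z+\tilde W(X')$, for rejection sampling among fresh transitions. This takes at most $T^C$ trials on average. The weight has $L^1$ error at most $T^Cm^{-1/2}$, and $\E_x[\omega_W]=1$. So the law of the accepted state is within $T^Cm^{-1/2}$ of $P_W(x,\cdot)$ in total variation.

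Generate in this way a path $X_0=x,X_1,\dots$ until it reaches $E_T$. Return $\tilde W(x)+\sum_n\gamma^n\tilde R(X_n)$, with fresh estimates of the residuals. The output is bounded by $T^C$, and its mean is within $T^Cm^{-1/2}$ of $\mathcal{N}_\beta W(x)$. Take for $m$ a large enough power of $T$, and average $T^C$ copies to bring the variance below $1$.
\end{proof}

\subsection{Multi-level corrections at high precision}

Once the error is below a fixed power of $1/T$, no path following is needed. To keep the exponent $2$ in $\varepsilon$, we must then avoid paying a power of $1/h$ at each step. We use adaptive MLMC in the manner of \cite{GH}, and a randomized correction as in \cite{RG}.

\begin{proposition}\label{prop:ml}
There is a constant $C_*$ with the following property. If $W$ has a sampler of cost $\mathsf{c}$ and $\|W-V\|\leq\eta\leq T^{-C_*}$, then there is a sampler of cost at most $T^C\ln^3(1/\eta)\,\mathsf{c}$ whose mean $W'$ satisfies $\|W'-V\|\leq\eta^{1+\bar s/6}$.
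\end{proposition}

\begin{proof}
Taking $C_*$ large, we may assume that $\eta$ is small and $T\leq1/\eta$. In this proof $h=\eta^{2/(2+\bar s)}$ and $\theta=\eta/h$, so that $h^{1+\bar s}=h\theta^2=\eta\theta$ and $\theta\leq\eta^{\bar s/3}$. Let $k(y)=\frac{15}{16}(1-y^2)^2\one_{|y|\leq1}$, let $\Phi$ be its c.d.f., and put $\delta=W-V$. For a transition from $x\notin E_T$, define
\[
S=q(x)-Y,\qquad S_W=\lambda^{-1}\big(W(x)-(1-\lambda)\E_x[Y_W]\big)-Y_W.
\]
By \eqref{eq:rec}, $\lambda(S_W-S)=\delta(x)-(1-\lambda)\E_x[\delta(X')]-\lambda\delta(X')$, so $|S_W-S|\leq2\eta/\lambda$. By \eqref{eq:first} and integration by parts,
\[
\E_x[\Phi(S/h)]=\alpha+O(\eta\theta),\qquad \bar p(x):=h^{-1}\E_x[k(S/h)]=p_{x,1}+O(h^{\bar s}).
\]
Let $\Pi$ be the kernel with weight $1-\lambda+\lambda k(S/h)/(h\bar p)$. Then
\begin{equation}\label{eq:lin}
\E_x\big[\Phi(S/h)+h^{-1}k(S/h)(S_W-S)\big]-\alpha=\lambda^{-1}\bar p(x)\,(\delta-\Pi\delta)(x)+O(\eta\theta).
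\end{equation}
We estimate the left side, and then sum it along $\Pi$ to recover $\delta$.

\emph{Step 1: inner samples.} Given the transition, three calls to the sampler and one further transition from $x$ give an unbiased estimate of $S_W$ with variance $O(T^2)$. An \emph{inner sample} is an average of $O(T^2)$ such estimates, with variance at most $1$.

Let $r_l=2^{-l}$ and $w_l=\max(r_l,h)$. Let $L$ be the last index with $r_L\geq4\eta/\lambda$; then $w_L=h$. For $l\leq L$ we define $\tilde S_l$ as follows. For $j=0,1,\dots,l$, compute a median of means from $O(r_j^{-2}\ln(1/\eta))$ inner samples. It is within $r_j/2$ of $S_W$, and hence within $r_j$ of $S$, except with probability $\eta^{10}$. Return it as soon as its modulus exceeds $w_l+r_j$, or when $j=l$.

Outside a failure event of conditional probability at most $\eta^9$, either $|\tilde S_l-S|\leq r_l$, or $\tilde S_l$ and $S$ lie outside $[-w_l,w_l]$ on the same side. In both cases,
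\begin{equation}\label{eq:loc}
|f(\tilde S_l/w_l)-f(S/w_l)|\leq C\,\frac{r_l}{w_l}\,\one_{|S|\leq2w_l},\qquad f\in\{\Phi,k\}.
\end{equation}
Barring failure, stage $j\geq1$ is reached only if $|S|\leq w_l+4r_j$. By \eqref{eq:first}, the expected number of inner samples, averaged over the transition, is $O(w_lr_l^{-2}\ln(1/\eta))$.

\emph{Step 2: the levels.} On a common transition, set $\Delta_0=\Phi(\tilde S_0/w_0)-\alpha$,
\[
\Delta_l=\Phi(\tilde S_l/w_l)-\Phi(\tilde S_{l-1}/w_{l-1})\quad(1\leq l\leq L),\qquad \Delta_{L+1}=h^{-1}k(\tilde S_L/h)(\bar S-\tilde S_L).
\]
Here $\bar S$ is the mean of $\lceil\eta^{-2}\rceil$ new inner samples, drawn only if $|\tilde S_L|<h$. Put $r_{L+1}=r_L$ and $w_{L+1}=h$. Either $w_l=w_{l-1}$, or both are at most $2r_l$. So \eqref{eq:loc} and \eqref{eq:first} give $\E[\Delta_l^2]\leq Cr_l^2/w_l$ for $l\leq L$. The same bound holds for $l=L+1$: barring failure, $|\tilde S_L|<h$ implies $|S|\leq2h$ and $|\tilde S_L-S_W|\leq C\eta$. Failures add $O(\eta^9T^2h^{-2})=O(\eta^5)$ to these moments, which is negligible. Each $\Delta_l$ uses $O(w_lr_l^{-2}\ln(1/\eta))$ inner samples on average.

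The sum $\sum_l\E[\Delta_l]$ is the left side of \eqref{eq:lin} with $\tilde S_L$ in place of $S$. The function $z\mapsto\Phi(z/h)+h^{-1}k(z/h)(S_W-z)$ has derivative $h^{-2}k'(z/h)(S_W-z)$. Barring failure, the replacement therefore changes the integrand by $O(\theta^2)\one_{|S|\leq2h}$. It changes the expectation by $O(\eta\theta)$.

Average $\lceil(L+2)\eta^{-2}r_l^2/w_l\rceil$ independent copies of $\Delta_l$, and sum over $l$. The resulting estimator $\hat H(x)$ has the right side of \eqref{eq:lin} as its mean. Its second moment is $O(\eta^2)$, and it uses $O(\eta^{-2}\ln^3(1/\eta))$ inner samples on average.

\emph{Step 3: summation along a path.} Draw transitions from $x$, accepting each with probability $k(\tilde S_L/h)$, until one is accepted. By \eqref{eq:loc}, the acceptance rate is $h\bar p(x)(1+O(\theta))$. The accepted transition has a law within $O(\theta)$, in total variation, of $\PP_x$ weighted by $k(S/h)/(h\bar p)$. By Wald's identity, the procedure uses $O(\eta^{-2}\ln(1/\eta))$ inner samples on average. Using it with probability $\lambda$, and a plain transition otherwise, we sample a kernel $\tilde\Pi$ with $\|\tilde\Pi\delta-\Pi\delta\|\leq C\eta\theta$.

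The number $J$ of trials is geometric, so $\E[hJ]=(1+O(\theta))/\bar p(x)$ and $\E[(hJ)^2]\leq C$. With independent factors, the product $\hat D(x)=\lambda hJ\hat H(x)$ has mean $(\delta-\tilde\Pi\delta)(x)+O(\eta\theta)$ and second moment $O(\eta^2)$. Run a path of $\tilde\Pi$ from $x$ to $E_T$, and let $\hat\delta(x)$ be the sum of fresh copies of $\hat D$ at its nonterminal states. The means telescope:
\[
\E[\hat\delta(x)]=\delta(x)+O(T\eta\theta),\qquad \E[\hat\delta(x)^2]\leq CT^2\eta^2.
\]

Finally, call the sampler of $W$ and, with probability $\eta^2$, subtract $\eta^{-2}\hat\delta(x)$ from its output. The mean is $V(x)+O(T\eta\theta)$, the variance is $O(T^2)$, and the cost is at most $T^C\ln^3(1/\eta)\,\mathsf{c}$. Average $O(T^2)$ copies. For large $C_*$ we have $CT\eta\theta\leq\eta^{1+\bar s/6}$.
\end{proof}

\subsection{Complexity analysis}

\begin{proof}[Proof of Theorem \ref{thm:up}]
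Take $C_*$ from Proposition \ref{prop:ml}. If $\eta>T^{-C_*}$, apply Lemma \ref{lem:step} with $\beta_1,\dots,\beta_N$ in turn. By Proposition \ref{prop:path}, the iterates have norm at most $2T+2\eta\leq6T$, and the last one is a proxy of accuracy $\eta/2$. The cost has been multiplied by at most $T^{CN}\leq\exp(C(1+\Gamma)\ln^2T)$.

Repeat with the new proxy. After $O(\ln T)$ rounds the accuracy is at most $T^{-C_*}$. The successive values of $\Gamma$ decrease geometrically, so the cost is then at most $\exp(C[\Gamma\ln^2T+\ln^3T])$.

Next apply Proposition \ref{prop:ml} until the accuracy is at most $\varepsilon/2$. This takes $O(\ell)$ rounds, where $\ell=\ln\ln(1/\varepsilon)\geq1$. It multiplies the cost by at most $\exp(C\ell(\ln T+\ell))\leq\exp(C[\ell^2+\ln^2T])$. The mean of $\lceil2\varepsilon^{-2}\rceil$ calls to the final sampler has RMSE at most $\varepsilon$.

For the quantile and the SCR, use $\lambda q(x_0)=V(x_0)-(1-\lambda)\E_{x_0}[Y]$. Replacing $\varepsilon$ by $c\varepsilon$ and averaging $O(T^2)$ times as many samples gives the same bound.
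\end{proof}

\section{A lower bound from a toy portfolio}

In this section we prove Theorem \ref{thm:low}. The portfolio carries a hidden liability $jh$, whose level $j$ moves in $\{0,\dots,K\}$ and is seen only at maturity. The level drifts down \emph{whatever the observed cash flows}, so almost every simulated path ends at level $0$. Yet the moves are placed around the quantile in such a way that \eqref{eq:rec} values the liability at exactly $jh$.

\subsection{Description of the portfolio}

Let $\psi\geq0$ be smooth and supported in $[-3,3]$, with $\psi(z)=z^2$ on $[-2,2]$. Let $h=c_0(\eta/T)^{1/(1+\sigma)}$. Set $w=h$ if $s\leq1$, and $w=(\lambda h^2/(12\int\psi))^{1/3}$ if $s>1$. Define
\[
a_+(y)=c_1\frac{w^{1+s}}h\,\psi\Big(\frac{y-h}w\Big),\qquad a_-(y)=\pi+4a_+(y),
\]
where $\pi>0$ is chosen in Lemma \ref{lem:val}. The constant $c_1$, and then $c_0$, are taken small. In particular $h\leq w$. With $U=\int a_+$, direct computation gives
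\begin{equation}\label{eq:theta}
\Theta:=\int_{-h}^0a_+-4\int_0^ha_+=c_1h^2w^{s-1}\asymp h^{1+\sigma},\qquad 12hU\leq\lambda\Theta.
\end{equation}
Since $w^{1+s}\leq Ch$, we have $a_++a_-\leq1$ whenever $\pi\leq\Theta/h$.

Each year, draw $y$ uniformly in $[-\alpha,1-\alpha]$ and pay $Z=y+(1-\lambda)(\alpha-\frac12)$, which lies in $[-1,1]$. If $0<j<K$, the level moves up by one with probability $a_+(y)$, moves down by one with probability $a_-(y)$, and otherwise stays. The levels $0$ and $K$ are absorbing. The terminal state displays its level $j$, and $g=jh$.

\begin{lemma}\label{lem:val}
There is $\pi\in[\lambda\Theta/(8h),\Theta/h]$ such that, for any $K$, every state of level $j$ has value $jh$. Assumption \ref{ass} holds at these states when $M\geq M_0(\alpha,s)$.
\end{lemma}

\begin{proof}
We use backward induction. At an absorbing level, $Y-jh=Z$, and the offset in $Z$ makes the right side of \eqref{eq:rec} equal to $jh$.

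At another level, let $j'$ be the next level and $D=y+h(j'-j)$. Put $\bar\alpha=\min(\alpha,1-\alpha)$. On $[-\bar\alpha+h,\bar\alpha-h]$, the density of $D$ is
\[
f(z)=1+\big(a_+(z-h)-a_+(z)\big)+4\big(a_+(z+h)-a_+(z)\big).
\]
It does not depend on $\pi$. For $0\leq i\leq d$, the $i$-th derivative of $f-1$ is bounded by $5h\|a_+^{(i+1)}\|\leq Cc_1w^{s-i}$. For small $c_1$, the $s$-H\"older norm of $f-1$ is therefore at most $1/2$.

Counting the mass that crosses $0$ gives $\PP(D\leq0)=\alpha-\Theta+\pi h$. So for $0\leq\pi\leq\Theta/h$, the quantile $q_\pi$ of $D$ lies in $[0,2\Theta]$ and solves $\int_0^{q_\pi}f=\Theta-\pi h$. Also $\E[D]=\frac12-\alpha-h(\pi+3U)$. The right side of \eqref{eq:rec} is thus $jh+v(\pi)$, where
\[
v(\pi)=\lambda q_\pi-(1-\lambda)h(\pi+3U).
\]
The function $v$ is $2h$-Lipschitz and $v(\Theta/h)\leq0$. By \eqref{eq:theta}, $v(0)\geq\lambda\Theta/2-3hU\geq\lambda\Theta/4$. Hence $v$ has a zero in the stated interval.

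Within distance $\bar\alpha/2$ of the quantile, Assumption \ref{ass} follows from Taylor's formula. Further away it holds for large $M_0$, because $0\leq F_x\leq1$ and $d<1+s$.
\end{proof}

Take $K=\lfloor\pi T/4\rfloor$. When $\Gamma\geq C$, we have $2\leq K\asymp\Gamma$ and $c\eta\leq Kh\leq\eta$. Put
\[
j_0=\min\big(\lfloor K/2\rfloor,\lfloor\bar\alpha/(4h)\rfloor\big),\qquad b=j_0h\asymp\min(\eta,1).
\]

\begin{lemma}\label{lem:die}
Start from level $j_0$ at date $1$. Conditionally on all the cash flows, the level at date $T$ is nonzero with probability at most $2^{1-K/2}$.
\end{lemma}

\begin{proof}
For $0<j<K$ and every $y$, the conditional mean of $2^{j'-j}$ is $1+a_+(y)-a_-(y)/2\leq1-\pi/2$. So $2^j$ is a supermartingale, and the level reaches $K$ with probability at most $2^{j_0-K}$. It is still unabsorbed at date $T$ with probability at most $2^{j_0}e^{-\pi(T-1)/2}\leq2^{K/2}e^{-K}$. Each bound is at most $2^{-K/2}$.
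\end{proof}

\subsection{Information available to an adaptive algorithm}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $m=20\varepsilon/b$, which is at most $1/2$ by the condition on $\varepsilon$. We consider two models, indexed by a sign. From $x_0$, the cash flow is drawn as above. Independently, the level at date $1$ is $j_0$ with probability $(1\pm m)/2$, and $0$ otherwise. Since $b\leq\bar\alpha/4$, this shifts both the mean and the quantile by $b(1\pm m)/2$, and the density equals $1$ within $\bar\alpha/2$ of the quantile. So Assumption \ref{ass} holds and $V(x_0)=b/2\pm10\varepsilon$. In both models, the candidate that vanishes off $E_T$ is a proxy of accuracy $\eta$.

Take an algorithm with RMSE at most $\varepsilon$ and worst-case expected cost $\mathsf{c}$. Stop it after $B=\lfloor100\,\mathsf{c}\rfloor$ calls. By the inequalities of Chebyshev and Markov, it identifies the sign with error probability at most $2/100$.

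\emph{Hiding the levels.} For $0<t<T$, let $E_t$ consist of $(K+1)n$ labels, split uniformly at random into $K+1$ classes of size $n$, one for each level. The simulator returns a uniform label from the class of the new level. Every splitting gives an admissible model, so the error bound holds on average over splittings. Drawing the labels without replacement changes the law of the run by at most $B^2/n$ in total variation. After this change, the labels are uniform distinct symbols, independent of the levels. Take $n$ large. We obtain a test with error probability at most $3/100$ that sees only the cash flows and the terminal levels. If $\PP_\pm$ are the laws of its observations, Pinsker's inequality gives $\mathrm{KL}(\PP_+\|\PP_-)\geq1$.

\emph{Bounding the divergence.} We split the information among the successors of $x_0$, in the spirit of Lee-Valiant \cite{LV}. Generate in advance the whole tree of answers of the simulator. The subtrees rooted at the successors of $x_0$ are independent. The log-likelihood ratio is therefore a sum $\sum_i\mathcal{L}_i$, where $\mathcal{L}_i$ is the log-likelihood ratio of the data observed in subtree $i$.

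Under $\PP_+$, condition on the randomness of the test, on the cash flows of the first year, and on all subtrees other than $i$. The test now explores subtree $i$ by a deterministic adaptive rule, making $B_i$ calls there. Let $Q_0$ and $Q_1$ be the laws of what it observes when the initial level is $0$ and $j_0$. Couple the two explorations by using the same cash flows. Under $Q_0$ all levels vanish, so the set of visited terminal states depends on the cash flows alone. The explorations agree unless one of these states has a nonzero level in the other tree. By Lemma \ref{lem:die},
\[
\mathrm{TV}(Q_0,Q_1)\leq2^{1-K/2}\,\E_{Q_0}[B_i].
\]
Let $Q_\pm=\frac{1\pm m}2Q_1+\frac{1\mp m}2Q_0$, so that $Q_\pm\geq(Q_0+Q_1)/4$. The conditional mean of $\mathcal{L}_i$ is
\[
\mathrm{KL}(Q_+\|Q_-)\leq m^2\int\frac{(dQ_1-dQ_0)^2}{dQ_-}\leq8m^2\,\mathrm{TV}(Q_0,Q_1)\leq64\,m^2\,2^{-K/2}\,\E_{Q_+}[B_i].
\]
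Take expectations and sum over $i$. Since $\sum_iB_i\leq B$, we get $1\leq64\,m^2\,2^{-K/2}B$. Hence $\mathsf{c}\geq c\,(b/\varepsilon)^2\,2^{K/2}$, which is the claimed bound.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:smooth} for $s>1$}\label{app}

We keep the notation $u,\omega^*,\bar\delta,\xi$ of the first part of the proof. The bias $u_V-q$ is of order $h^2$. We cancel it with a local polynomial fit on the wider window $w=Dh^{2/3}$, where $D$ is a large constant. The constants below do not depend on $D$ until it is fixed, provided that $h_0$ is small in terms of $D$. Put $\theta=h/w$.

\paragraph{Definition of the correction.}
Let $\chi_0=1/\cosh$. Choose smooth functions $\chi_1,\dots,\chi_d$ supported in $[-1,1]$, with $\int\chi_i(z)\,jz^{j-1}dz=\one_{i=j}$ for $1\leq i,j\leq d$. Then $|\chi_i'|+|\chi_i''|\leq C\chi_0$ for $0\leq i\leq d$. Define $\mu\in\mathbb{R}^{d+1}$ by
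\[
\mu_i=w^{-1}\,\E_x\big[\chi_i((Y_W-u)/w)\big].
\]
For a polynomial $\mathsf{a}(z)=\sum_{j=1}^da_jz^j$, consider the equation $\mathsf{a}(z)=\E[\mathsf{a}(\theta\xi)]$. With $z=\theta^2t$, it reads
\[
\sum_{j=1}^da_j\theta^{2j-2}t^j=\sum_{j=2}^da_j\theta^{j-2}\,\E[\xi^j].
\]
Let the coefficients range over a compact set on which $a_1\geq1/(4M)$. For small $\theta$, the implicit function theorem gives a smooth solution $t(a_1,\dots,a_d)$, which is bounded with its first two derivatives uniformly in $\theta$.

Let $C_1$ be a large constant and $\mathcal{K}=\{\mu:\max_i|\mu_i|\leq C_1,\ \mu_1\geq1/(2M)\}$. Define $\Psi(\mu)$ as $t(\mu_1,\dots,\mu_d)$ times a fixed smooth cutoff, equal to $1$ on $\mathcal{K}$ and compactly supported in $\{\mu_1>1/(4M)\}$. We set
\[
\B_hW(x)=(1-\lambda)\E_x[Y_W]+\lambda\big(u+w\theta^2\Psi(\mu)\big).
\]

\paragraph{Proof of (i).}
Take $W=V$ and write $q=q(x)$. By \eqref{eq:uq}, $|u-q|\leq Ch^2$. Let
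\[
\mathsf{a}(z)=\big(p_x(u-q+wz)-p_x(u-q)\big)/w.
\]
Its coefficients are bounded, and $a_1=p_{x,1}+O(h^2)$. For $i\geq1$, integration by parts and Assumption \ref{ass} give
\[
\mu_i=-w^{-1}\int\chi_i'(z)F_x(u+wz)\,dz=a_i+O(w^s).
\]
By \eqref{eq:first}, $\mu_0\leq C$. Hence $\mu$ and $(\mu_0,a_1,\dots,a_d)$ lie in $\mathcal{K}$ when $C_1$ is large.

The equation defining $u$ gives $\E[p_x(u-q+h\xi)]=O(h^{1+s})$. So $z^*=(q-u)/w$ satisfies
\[
\mathsf{a}(z^*)=-p_x(u-q)/w=\E[\mathsf{a}(\theta\xi)]+O(h^{1+s}/w).
\]
Both $z^*$ and $\theta^2t(a)$ are close to $0$, where $\mathsf{a}'\geq c$. They therefore differ by $O(h^{1+s}/w)$. Since $\Psi(\mu)=t(a)+O(w^s)$,
\[
|u+w\theta^2\Psi(\mu)-q|\leq C(h^{1+s}+h^2w^{s-1}).
\]
Once $D$ is fixed, this is $O(h^{2+2(s-1)/3})=O(h^{1+\sigma})$.

\paragraph{Proof of (ii).}
Now $W$ is any candidate, and the $\chi_i$ are evaluated at $(Y_W-u)/w$. We have $\dot\mu_i=w^{-2}\E_x[\chi_i'\,\bar\delta]$ and $w\theta^2w^{-2}=D^{-3}$. So the derivative of the correction is $\E_x[\varrho\,\bar\delta]$, where
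\[
\varrho=D^{-3}\sum_{i=0}^d\partial_i\Psi(\mu)\,\chi_i'.
\]
Thus (ii) holds with the weight
\[
\omega_W=1-\lambda+\lambda\varrho+\lambda(1-\E_x[\varrho])\,\omega^*,
\]
whose mean is $1$. Fix $D$ so large that $|\varrho|\leq(1-\lambda)/2$. Then $\omega_W\geq c(1+\omega^*)$. This is where we use $\lambda<1$, and where the exponent $2/3$ comes from.

\paragraph{Proof of (iii).}
If $\mu$ is outside the support of $\Psi$, then $\dot\varrho=0$. Otherwise $\E_x[\chi_0]\leq Cw$, and
\[
|\dot\varrho|\leq C\chi_0\,\big(w^{-2}\,\E_x[\chi_0|\bar\delta|]+w^{-1}|\bar\delta|\big).
\]
Using $\chi_0\leq1$ and the Cauchy-Schwarz inequality, we obtain
\[
|\dot\varrho|\leq C\|\delta\|/w,\qquad \E_x[\dot\varrho^2]\leq C\,\E_x[\bar\delta^2]/w^2.
\]
Now $\dot\omega_W=\lambda\dot\varrho-\lambda\E_x[\dot\varrho]\,\omega^*+\lambda(1-\E_x[\varrho])\,\dot\omega^*$. Together with \eqref{eq:star}, $w\geq h$ and $\omega_W\geq c(1+\omega^*)$, this yields
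\[
|\dot\omega_W|\leq C\omega_W\|\delta\|/h,\qquad \E_x[\dot\omega_W^2/\omega_W]\leq Ch^{-2}\big(\E_x[\bar\delta^2]+\E^*[\bar\delta^2]\big).
\]
Finally, put $\delta_0=\delta(X')-P_W\delta(x)$, so that $\bar\delta=\delta_0-\E^*[\delta_0]$. Then
\[
\E_x[\bar\delta^2]+\E^*[\bar\delta^2]\leq2\E_x[\delta_0^2]+3\E^*[\delta_0^2]\leq C\,\Var_W\delta(x).
\]
This proves (iii) with $h/C$ in place of $h$, as required. \qed

\end{document}
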